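\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\bel}{\operatorname{bel}}
\newcommand{\pl}{\operatorname{pl}}
\newcommand{\fid}{\operatorname{fid}}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\Large Inferential Models without Ancillarity:\\ The Limits of the Fiducial Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cui and Hannig showed that, when the fiducial construction needs no conditioning, the principle assertions of an inferential model have fiducial probability equal to their coverage. They left open the case of non-ancillary conditioning. We study it for regular i.i.d.\ models with an invertible data generating equation for each observation and a predictive random set that does not depend on the parameter. For a scalar parameter ranging over an interval, the equality fails even asymptotically, unless the assertions have no local power or the standardized score is the same function of the auxiliary variable at all parameter values. For interval assertions of level above one half, we find the smallest limiting discrepancy up to a factor depending only on the level. For vector parameters, we give an algebraic condition that is necessary and sufficient for the equality to be attainable asymptotically near a given point with local power in every direction. Finally, we construct an inferential model with non-ancillary conditioning whose principle assertions are bounded and have exactly equal belief, fiducial probability and coverage, at all levels and for all data.
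\end{abstract}

\noindent{\bf keywords} Ancillarity, Confidence curve, Fiducial inference, Inferential model, Lower bound, Similar test

\section{Introduction}

An inferential model (IM) predicts the unobserved auxiliary variable of a statistical model by a random set, and carries that set over to the parameter space \citep{ML2013}. The resulting belief and plausibility functions have a frequentist guarantee. The generalized fiducial distribution (GFD) starts from the same equation and carries over the distribution of the auxiliary variable itself \citep{Fisher1930,Hannig2016}. When there are more observations than parameters, it first conditions on the event that the equation has a solution.

\citet{CH2022} connected the two constructions through confidence curves \citep{Birnbaum1961,SH2016}. An IM is determined by a nested family of confidence sets $A_{\alpha,y}$, which they call principle assertions. When no conditioning is needed, their Theorems 3.1 and 4.2 give
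\begin{equation}\label{eq:CH}
\bel_y(A)\le\fid_y(A)\le\pl_y(A),\qquad \fid_y(A_{\alpha,y})=P_\theta(\theta\in A_{\alpha,Y}).
\end{equation}
In this sense an IM is a confidence curve built from a fiducial distribution. They observe that the same is true under ancillary conditioning, and ask what happens otherwise.

The other exact results known to us stay within these two cases. \citet[Proposition 1]{ML2013} have a version of the first inequality. \citet{Martin2023} proves the identity for likelihood-based IMs in group models, and \citet{Raner2026} studies it for associations in which the data determine a bijection between parameters and auxiliary values. Outside these cases, one usually lets the random set depend on the parameter value being assessed. This is done in local conditional IMs \citep{ML2015,Liu2026} and, in effect, in likelihood-based IMs, for which the agreement with the GFD holds asymptotically in regular models \citep{MW2025}. Since regular models are locally normal location models, one might expect \eqref{eq:CH} to hold asymptotically for a single random set too.

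We show that this expectation is wrong, and determine when a suitable random set exists. The first three results below concern i.i.d.\ models with an invertible association for each observation, under the regularity conditions of Section~\ref{s:IM}. The random set may depend on the sample size in any way, but not on the parameter.
\begin{enumerate}
\item For a scalar parameter, let $r$ be the infimum of the correlations between scores at two parameter values, computed from the same auxiliary variable and truncated below at zero. If $r<1$ and the identity in \eqref{eq:CH} holds asymptotically, then the assertions cover every local alternative as often as they cover the truth (Theorem~\ref{thm:blind}).
\item For interval assertions of a fixed level above $1/2$, the smallest worst-case limiting error in the identity has exact order $1-r$ (Theorem~\ref{thm:interval}). For a normal correlation coefficient with its usual association, the root mean square error at level $0.95$ is at least $0.046$.
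\item In any dimension, the identity can hold asymptotically near a point, with local power in every direction, if and only if the nearby scores span a finite-dimensional space on which a homogeneous polynomial separates the tangent spaces from the normal spaces (Theorem~\ref{thm:vector}).
\item Ancillarity is not necessary even for exact agreement. For a normal mean on a cone of slope $b$, together with one free location parameter, an IM with bounded assertions satisfies \eqref{eq:CH} exactly when $b<1$. When $b\ge1$, even asymptotic agreement is incompatible with local power in every direction (Theorem~\ref{thm:cone}).
\end{enumerate}

Several tools are borrowed. Passing from arbitrary tests to an infinite-dimensional Gaussian shift is standard in the study of goodness of fit \citep{Janssen2000}. In that limit our question becomes one about similar tests, and our constructions use the differential operator method of \citet{Wijsman1958}; see also \citet{Linnik1968}. We remove randomization in the spirit of \citet{DWW1951}. Lemma~\ref{lem:algebra} is an elementary relative of the results of \citet{KP2021} on linear subspaces of hypersurfaces.

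Section~\ref{s:IM} sets up the problem and derives the Gaussian limit. Sections~\ref{s:scalar} and \ref{s:vector} treat scalar and vector parameters. Section~\ref{s:cone} gives the exact example, and Section~\ref{s:disc} discusses the scope of the results.

\section{Inferential models in large samples}\label{s:IM}

{\em Association-step:} Let $U_1,\dots,U_n$ be i.i.d.\ with a known distribution $P$ that has a density on an open Euclidean set $\cU$. The data are
\begin{equation}\label{eq:assoc}
Y_i=G_\theta(U_i),\qquad \theta\in\Theta,
\end{equation}
where $\Theta\subset\R^p$ is open. Each $G_\theta$ is a bijection onto a common sample space, and $G_\theta(u)$ and $G_\theta^{-1}(y)$ are jointly continuous. We apply these maps to samples coordinatewise.

{\em Predict-step:} The random set is $\cS=S_{U^*}$, where $U^*\sim U(0,1)$ and $(S_\alpha)$ is an increasing family of Borel subsets of $\cU^n$. It is called valid if $\gamma(u)=P(u\in\cS)$ satisfies $P^n(\gamma\le\alpha)\le\alpha$ for all $\alpha$. This holds whenever $P^n(S_\alpha)\ge\alpha$ for all $\alpha$, because $\gamma\ge1-\alpha$ on $S_\alpha$.

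{\em Combine-step:} Put $\Theta_y(S)=\{\theta:G_\theta^{-1}(y)\in S\}$ and
\[
\bel_y(A)=P\big(\Theta_y(\cS)\subset A\mid\Theta_y(\cS)\ne\emptyset\big),\qquad \pl_y(A)=1-\bel_y(A^c).
\]
The principle assertions are $A_{\alpha,y}=\Theta_y(S_\alpha)$. Their coverage is $P^n(S_\alpha)$ at every $\theta$. Predicting only a function of $(U_1,\dots,U_n)$, possibly conditionally on another function whose value the data reveal, is a special case.

Let $\theta^\star$ have the fiducial distribution $\fid_y$. We make the following assumptions.
\begin{enumerate}
\item[(A1)] The model is differentiable in quadratic mean at every $\theta$, with score $\dot\ell_\theta$ and nonsingular information $I_\theta$. The standardized score $h_\theta=I_\theta^{-1/2}\,\dot\ell_\theta\circ G_\theta$ is a continuous function of $\theta$ with values in $L^2(P)^p$.
\item[(A2)] For every $\theta$, the total variation distance between the fiducial law of $\sqrt n\,I_\theta^{1/2}(\theta^\star-\theta)$ and the normal law with identity covariance and mean $\Delta_n=n^{-1/2}\sum_ih_\theta(G_\theta^{-1}Y_i)$ tends to zero in $P_\theta$-probability.
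\end{enumerate}
Assumption (A2) is the fiducial Bernstein--von Mises property; sufficient conditions are given by \citet[Theorem 3.1]{BH2024}. We assume (A1) and (A2) throughout Sections~\ref{s:IM}--\ref{s:vector}. The lower bounds use nothing else about $\fid_y$, so they also apply to Bayesian posteriors with this property.

Let $\cH$ be the Hilbert space of mean zero functions in $L^2(P)$. The components of $h_\theta$ form an orthonormal basis of a subspace $T_\theta\subset\cH$, the {\em tangent space}. For $k\in\cH$ and $t\in\R^p$ write
\[
W_n(k)=\frac1{\sqrt n}\sum_{i=1}^nk(U_i),\quad
W_{n,\theta}(k)=\frac1{\sqrt n}\sum_{i=1}^nk(G_\theta^{-1}Y_i),\quad
\theta_{n,t}=\theta+\frac{I_\theta^{-1/2}t}{\sqrt n}.
\]

\begin{definition}
A {\em level $\alpha$ sequence} is a sequence of Borel sets $S_n\subset\cU^n$ with $P^n(S_n)\to\alpha\in(0,1)$. Put $A_n=\Theta_Y(S_n)$. The {\em mismatch} and the {\em false coverage} are
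\[
\eps_\theta=\limsup_n\big\{E_\theta(\fid_Y(A_n)-\alpha)^2\big\}^{1/2},\qquad
c_{n,\theta}(t)=P_\theta(\theta_{n,t}\in A_n).
\]
For $N\subset\Theta$ let $\eps(N)=\sup_{\theta\in N}\eps_\theta$. The sequence {\em matches on $N$} if $\eps(N)=0$. It is {\em informative at $\theta$} if every line through the origin of $\R^p$ contains a point $t$ with $\liminf_n|c_{n,\theta}(t)-\alpha|>0$. It is {\em locally consistent at $\theta$} if $\limsup_nc_{n,\theta}(t)\to0$ as $|t|\to\infty$.
\end{definition}

Matching is the asymptotic form of the identity in \eqref{eq:CH}. Being informative is much weaker than being efficient. Any assertions lying within $O_P(n^{-1/2})$ of the true value are locally consistent, and hence informative.

Let $\phi$ denote the standard normal density in any dimension, and $\Phi$ the univariate distribution function. Define $B_n=\{z\in\R^p:\theta_{n,\Delta_n-z}\in A_n\}$. By (A2),
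\begin{equation}\label{eq:Bn}
\fid_Y(A_n)=\int 1\{\theta_{n,t}\in A_n\}\,\phi(\Delta_n-t)\,dt+o_P(1)=\int_{B_n}\phi+o_P(1).
\end{equation}
Chebyshev's inequality gives
\begin{equation}\label{eq:tail}
E_\theta\int_{|t|>M}\phi(\Delta_n-t)\,dt\le 2p/M^2 .
\end{equation}
By Fubini's theorem and bounded convergence, we may therefore compute limits of such integrals one $t$ at a time. This is why no regularity of $S_n$ will be needed.

We use the following consequences of (A1) \citep[Chapters 6 and 7]{vdV1998}. The log likelihood ratio of $\theta_{n,t}$ to $\theta$ is $t^\top\Delta_n-|t|^2/2+o_P(1)$, the two sequences of laws are mutually contiguous, and Le Cam's third lemma applies.

\begin{lemma}\label{lem:shift}
For fixed $\theta$, $t$ and $k\in\cH$, under both $P_\theta$ and $P_{\theta_{n,t}}$,
\[
W_{n,\theta}(k)-W_{n,\theta_{n,t}}(k)=\ip{k}{t^\top h_\theta}+o_P(1).
\]
\end{lemma}

\begin{proof}
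By contiguity it suffices to take $Y_i=G_{\theta_{n,t}}(U_i)$. Let $k$ be bounded and continuous. The left side is $n^{-1/2}\sum_id_n(U_i)$, where $d_n=k\circ G_\theta^{-1}\circ G_{\theta_{n,t}}-k$ tends to zero boundedly. Its variance thus tends to zero. Its mean is $\sqrt n\,E_{\theta_{n,t}}k(G_\theta^{-1}Y_1)$, which tends to $\ip k{t^\top h_\theta}$ by differentiability in quadratic mean.

A general $k$ differs from a bounded continuous element of $\cH$ by some $k'$ of arbitrarily small norm. The second moment of $W_{n,\theta_{n,t}}(k')$ is $\|k'\|^2$, and $W_{n,\theta}(k')$ converges in law to $N(\ip{k'}{t^\top h_\theta},\|k'\|^2)$ by the third lemma. The claim follows.
\end{proof}

\begin{example}\label{ex:score}
Let $p=1$, fix $\theta_0$, and take $S_n=\{|W_n(h_{\theta_0})|\le z\}$ with $2\Phi(z)-1=\alpha$. At another point $\theta$, write $h_{\theta_0}=\varrho h_\theta+k$ with $k\perp h_\theta$. By Lemma~\ref{lem:shift}, the events $\{\theta_{n,t}\in A_n\}$ and $\{|\varrho(\Delta_n-t)+W_{n,\theta}(k)|\le z\}$ differ with probability tending to zero. By \eqref{eq:tail}, $B_n$ differs from the interval $\{s:|\varrho s+W_{n,\theta}(k)|\le z\}$ by a set of normal measure $o_P(1)$.

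Let $Z,X$ be jointly normal, standardized, with correlation $(1-\varrho^2)^{1/2}$. Then $c_{n,\theta}(t)\to P(|Z-\varrho t|\le z)$, and $\fid_Y(A_n)$ converges in law to $P(|Z|\le z\mid X)$. Conditioning on $X$ multiplies the $j$th Hermite coefficient of $1\{|Z|\le z\}$ by $(1-\varrho^2)^{j/2}$, and the first coefficient is zero. Hence
\begin{equation}\label{eq:upper}
\eps_\theta\le\sqrt{\alpha(1-\alpha)}\,\big(1-\ip{h_{\theta_0}}{h_\theta}^2\big).
\end{equation}
\end{example}

The next lemma describes an arbitrary sequence. Let $W$ be the centered Gaussian process on $\cH$ with $EW(k)W(k')=\ip k{k'}$, and let $\mathrm{He}_j$ be the monic Hermite polynomials. A homogeneous polynomial of degree $j$ on $\cH$ means the diagonal of a bounded symmetric $j$-linear form.

\begin{lemma}\label{lem:limit}
Every subsequence of a level $\alpha$ sequence has a further subsequence along which $(1_{S_n}(U),W_n)$ converges to some $(\xi,W)$ in finite-dimensional distributions. Define homogeneous polynomials of degrees $j\ge1$ by
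\[
q_j(v)=\frac{\|v\|^j}{j!}\,E\big[\xi\,\mathrm{He}_j\big(W(v)/\|v\|\big)\big].
\]
Along this subsequence, for every $\theta$:
\begin{enumerate}
\item[(i)] $c_{n,\theta}(t)\to E[\xi e^{W(v)-\|v\|^2/2}]=\alpha+\sum_{j\ge1}q_j(v)$, where $v=-t^\top h_\theta$;
\item[(ii)] $|q_j(v)|\le\eps_\theta\|v\|^j/\sqrt{j!}$ for all $v\perp T_\theta$;
\item[(iii)] $E_\theta\fid_Y(A_n)\to\alpha$, and if $p=1$ then $E_\theta\int_{B_n}(z^2-1)\phi(z)\,dz\to2q_2(h_\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(e_i)$ be an orthonormal basis of $\cH$. The laws of $(1_{S_n},W_n(e_1),W_n(e_2),\dots)$ are tight, so they converge along a subsequence. The convergence extends to all of $\cH$ because $EW_n(k)^2=\|k\|^2$. We have $\xi\in\{0,1\}$ and $E\xi=\alpha$.

Fix $\theta$ and $t$, and write $h=h_\theta$. When $Y=G_{\theta_{n,t}}(U)$, the event $\{\theta_{n,t}\in A_n\}$ is exactly $\{U\in S_n\}$. By Lemma~\ref{lem:shift}, the likelihood ratio of $\theta$ to $\theta_{n,t}$ is $\exp\{-t^\top W_n(h)-|t|^2/2+o_P(1)\}$. It is uniformly integrable, and the singular part is negligible, by contiguity. So for $k\perp T_\theta$ and bounded continuous $g$ and $F$,
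\begin{multline}\label{eq:master}
E_\theta\big[g(W_{n,\theta}(k))\,F(\Delta_n-t)\,1\{\theta_{n,t}\in A_n\}\big]\\
\to E\big[\xi\,g(W(k))\,F(W(h))\,e^{-t^\top W(h)-|t|^2/2}\big].
\end{multline}
Taking $g=F=1$ and using the generating function of the Hermite polynomials gives (i).

Next take $F=\chi\phi$ with $\chi$ bounded and continuous. Note that $\phi(x)e^{-t^\top x-|t|^2/2}=\phi(x+t)$. Integrating \eqref{eq:master} over $t$, which \eqref{eq:tail} permits, we obtain
\begin{equation}\label{eq:integrated}
E_\theta\Big[g(W_{n,\theta}(k))\int_{B_n}\chi\phi\Big]\to E\big[\xi\,g(W(k))\,\chi(W(h))\big].
\end{equation}
Both sides are bounded by $\|g\|_\infty\int|\chi|\phi$, so this extends to all $\chi\in L^1(\phi)$. With \eqref{eq:Bn}, it gives (iii). For $\chi=1$, \eqref{eq:integrated} and the Cauchy--Schwarz inequality give
\[
\big|E[(\xi-\alpha)g(W(k))]\big|\le\eps_\theta\,\{Eg(W(k))^2\}^{1/2}.
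\]
By density this holds for every square integrable $g$. Taking $\|k\|=1$ and $g=\mathrm{He}_j$ proves (ii).
\end{proof}

The polynomials $q_j$ do not depend on $\theta$, because the same set $S_n$ is used at every parameter value. Matching requires them to vanish on each $T_\theta^\perp$, while power requires some of them to be nonzero on $T_\theta$. All our lower bounds come from this conflict. They also apply to the inequalities in \eqref{eq:CH}, for the following reason.

\begin{proposition}\label{prop:sandwich}
Let $\cS_n=S_{n,U^*}$ be nested random sets such that $\Theta_Y(\cS_n)$ is almost surely nonempty and $P^n(S_{n,\alpha})\to\alpha$. Put $A_n=\Theta_Y(S_{n,\alpha})$. If $\bel_Y(A_n)\le\fid_Y(A_n)+o_P(1)$ under $P_\theta$, then $\eps_\theta=0$.
\end{proposition}

\begin{proof}
Since $\bel_Y(A_n)\ge P(U^*\le\alpha)=\alpha$, we have $E_\theta(\alpha-\fid_Y(A_n))_+\to0$. Lemma~\ref{lem:limit}(iii) gives $E_\theta\fid_Y(A_n)\to\alpha$ along the whole sequence. Hence $\fid_Y(A_n)\to\alpha$ in $L^1$, and by boundedness in $L^2$.
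\end{proof}

\section{Fiducial probability and coverage for a scalar parameter}\label{s:scalar}

Let $p=1$, let $N\subset\Theta$ be an interval, and put
\[
r=\max\Big\{0,\ \inf_{\theta,\theta'\in N}\ip{h_\theta}{h_{\theta'}}\Big\}.
\]
Thus $r=1$ if and only if $h_\theta$ is constant on $N$.

\begin{theorem}\label{thm:blind}
Assume (A1), (A2), $p=1$ and $r<1$. For every level $\alpha$ sequence, every $\theta\in\Theta$ and every $t\in\R$,
\[
\limsup_n|c_{n,\theta}(t)-\alpha|\le\frac{\eps(N)}2\exp\Big(\frac{32t^2}{1-r}\Big).
\]
In particular, if the sequence matches on $N$, then $c_{n,\theta}(t)\to\alpha$ for all $\theta$ and $t$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:limit} to a subsequence attaining the upper limit, and write $\eps=\eps(N)$. Fix $r'\in(r,1)$. By continuity, two points of $N$ have standardized scores $h_0,h_1$ with $\ip{h_0}{h_1}=r'$. If $\ip v{h_0}\ip v{h_1}\le0$, the intermediate value theorem gives $\theta'\in N$ with $v\perp h_{\theta'}$. Therefore
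\begin{equation}\label{eq:wedge}
|q_j(v)|\le\eps\|v\|^j/\sqrt{j!}\qquad\text{whenever }\ip v{h_0}\ip v{h_1}\le0 .
\end{equation}

Let $e=(h_1-h_0)/\|h_1-h_0\|$ and $\sigma=\sqrt{(1-r')/2}$, so that $\ip e{h_1}=\sigma=-\ip e{h_0}$. For a unit vector $v$ and $|s|\le\sigma$, \eqref{eq:wedge} applies to $e+sv$. Hence the polynomial $s\mapsto q_j(e+sv)$ is bounded by $\eps2^j/\sqrt{j!}$ on $[-\sigma,\sigma]$. Its coefficient of $s^j$ is $q_j(v)$. By the extremal property of Chebyshev polynomials, that coefficient is at most $2^{j-1}\sigma^{-j}$ times the bound, so
\[
|q_j(v)|\le\frac\eps2\,\frac{(4/\sigma)^j}{\sqrt{j!}} .
\]
The Cauchy--Schwarz inequality with weights $2^{-j}$ gives $\sum_{j\ge1}x^j/\sqrt{j!}\le e^{x^2}$ for $x\ge0$. Use this in Lemma~\ref{lem:limit}(i) with $x=4|t|/\sigma$, and let $r'\downarrow r$.
\end{proof}

\begin{corollary}\label{cor:location}
Assume (A1), (A2) and $p=1$. A level $\alpha$ sequence that matches on $N$ and is informative at some point of $N$ exists if and only if $h_\theta$ is constant on $N$.

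Suppose this is the case, that $G_\theta^{-1}=F_\theta$ is the distribution function of a real observation, and that $\partial_\theta F_\theta(y)$ never vanishes. Then the model on $N$ is a location model after monotone transformations of the observation and the parameter.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:blind} and Example~\ref{ex:score}. For the second, let $V(u)=\int_0^uh$, where $h$ is the common value of $h_\theta$. Then
\[
\partial_\theta F_\theta(y)=E_\theta[1\{Y_1\le y\}\dot\ell_\theta(Y_1)]=I_\theta^{1/2}V(F_\theta(y)),
\]
so $V$ has no zero in $(0,1)$. If $R'=1/V$, then $\partial_\theta R(F_\theta(y))=I_\theta^{1/2}$ does not depend on $y$. Thus $R(F_\theta(y))=\psi(y)+C(\theta)$ for monotone $\psi$ and $C$, and $\psi(Y_i)=-C(\theta)+R(U_i)$.
\end{proof}

Transformed location models are also the ones in which Fisher's fiducial distribution is a Bayesian posterior \citep{Lindley1958}. Here they are singled out by a first-order requirement at a single level. Note also that the law of $h_\theta(U_1)$ is the same for every association. If that law varies with $\theta$, as it does for a gamma shape parameter, no choice of \eqref{eq:assoc} satisfying our assumptions avoids Theorem~\ref{thm:blind}.

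Theorem~\ref{thm:blind} leaves room for a small mismatch at the price of very wide assertions. For intervals this trade is not available. We say that $A_n$ is {\em asymptotically an interval} at $\theta$ if $\inf_J\fid_Y(A_n\triangle J)\to0$ in $P_\theta$-probability, where $J$ ranges over all intervals, possibly empty or unbounded.

\begin{theorem}\label{thm:interval}
Assume (A1), (A2), $p=1$ and $1/2<\alpha<1$. Let $\eps^*$ be the infimum of $\eps(N)$ over all level $\alpha$ sequences whose assertions are asymptotically intervals at every $\theta\in N$. Put $z_\alpha=\Phi^{-1}(\alpha)$, $c=z_\alpha\phi(z_\alpha)$ and $K=\frac12\{1+c/(1-\alpha)\}$. Then
\[
\frac{c\,(1-r)}{\sqrt2\,(1+3r)+K(1-r)}\ \le\ \eps^*\ \le\ \sqrt{\alpha(1-\alpha)}\,(1-r^2).
\]
\end{theorem}

\begin{proof}
The upper bound is \eqref{eq:upper}. For the lower bound we may assume $r<1$. We first show that an interval $J$ of normal measure $x$ satisfies
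\begin{equation}\label{eq:J}
\int_J(1-z^2)\phi(z)\,dz\ge c-(\alpha-x)_+-\frac c{1-\alpha}(x-\alpha)_+ .
\end{equation}
Let $g(u)=z_{1-u}\phi(z_{1-u})$, with $g(0)=0$. Since $g'(u)=z_{1-u}^2-1$, the function $g$ is concave on $[0,1/2]$. Hence $g(u)\ge cu/(1-\alpha)$ for $u\le1-\alpha$. If $x\ge\alpha$, the integral equals $g(u_1)+g(u_2)$, where $u_1+u_2=1-x$ are the two tail probabilities, and \eqref{eq:J} follows. If $x<\alpha$, enlarge $J$ to an interval of measure $\alpha$. This increases the integral by at most $\alpha-x$, which gives \eqref{eq:J} again.

Now take a sequence as in the statement, write $\eps=\eps(N)$, and apply Lemma~\ref{lem:limit}. For $\theta\in N$, the set $B_n$ differs from an interval by a set of normal measure $o_P(1)$. By the Cauchy--Schwarz inequality and \eqref{eq:Bn}, inequality \eqref{eq:J} holds for $B_n$ with $x=\fid_Y(A_n)$, up to a bounded error that is $o_P(1)$. Since $E_\theta x\to\alpha$, each of $E_\theta(\alpha-x)_+$ and $E_\theta(x-\alpha)_+$ is at most $\eps/2+o(1)$. Lemma~\ref{lem:limit}(iii) now gives
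\begin{equation}\label{eq:q2}
-2q_2(h_\theta)\ge c-K\eps,\qquad\theta\in N .
\end{equation}

Take $r',h_0,h_1,e,\sigma$ as in the proof of Theorem~\ref{thm:blind}. Put $f=(h_0+h_1)/\|h_0+h_1\|$ and $\bar\sigma=\sqrt{(1+r')/2}$, so that $h_0=\bar\sigma f-\sigma e$ and $h_1=\bar\sigma f+\sigma e$. Let $a_e=2q_2(e)$ and $a_f=2q_2(f)$. The bound \eqref{eq:wedge} applies to the unit vectors $e$ and $\bar\sigma e\pm\sigma f$. Averaging over the two signs, we get
\[
|a_e|\le\sqrt2\,\eps,\qquad|\bar\sigma^2a_e+\sigma^2a_f|\le\sqrt2\,\eps .
\]
On the other hand,
\[
q_2(h_0)+q_2(h_1)=\sigma^2a_e+\bar\sigma^2a_f=\frac{1+r'}{1-r'}(\bar\sigma^2a_e+\sigma^2a_f)-\frac{2r'}{1-r'}\,a_e .
\]
With \eqref{eq:q2}, this gives $c-K\eps\le\sqrt2\,\eps\,(1+3r')/(1-r')$. Solve for $\eps$ and let $r'\downarrow r$.
\end{proof}

\begin{example}
Consider the correlation $\theta\in N=(-1,1)$ of a standardized bivariate normal distribution, a benchmark for conditional IMs \citep{ML2015,Liu2026}. After a rotation, the usual association is $Y_{i1}=\sqrt{1+\theta}\,U_{i1}$, $Y_{i2}=\sqrt{1-\theta}\,U_{i2}$ with independent standard normal $U_{ij}$. The score is a positive multiple of $(1-\theta)(u_1^2-1)-(1+\theta)(u_2^2-1)$, so
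\[
\ip{h_\theta}{h_{\theta'}}=\frac{1+\theta\theta'}{\sqrt{(1+\theta^2)(1+\theta'^2)}},\qquad r=0 .
\]
At $\alpha=0.95$, Theorem~\ref{thm:interval} gives $\eps^*>0.046$. For every random set that produces intervals, the worst-case limiting discrepancy between fiducial probability and coverage is at least nine tenths of the nominal error rate.
\end{example}

\section{Fiducial probability and coverage for a vector parameter}\label{s:vector}

For $p>1$, the tangent spaces can move without destroying power, but only in a special way. The existence part of the next theorem needs one more assumption.
\begin{enumerate}
\item[(A3)] For all large $n$, almost surely under every $P_\theta$, the fiducial law $\nu_Y$ of the auxiliary vector $G_{\theta^\star}^{-1}(Y)\in\cU^n$ has no atoms.
\end{enumerate}
This holds if $\fid_y$ has a density and $\theta\mapsto G_\theta^{-1}(y)$ is injective for almost every sample.

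\begin{theorem}\label{thm:vector}
Assume (A1)--(A3), and fix $\theta_0\in\Theta$ and $\alpha\in(0,1)$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some level $\alpha$ sequence matches on a neighborhood of $\theta_0$ and is informative at $\theta_0$.
\item[(b)] For some neighborhood $N$ of $\theta_0$, the spaces $T_\theta$, $\theta\in N$, span a finite-dimensional space $\cE$. Moreover, there is a homogeneous polynomial $q\ge0$ on $\cE$ such that, for every $\theta\in N$,
\[
q=0\ \text{ on }\ \cE\cap T_\theta^\perp,\qquad q>0\ \text{ on }\ T_\theta\setminus\{0\}.
\]
\item[(c)] There are valid nested random sets $S_{n,U^*}$ and a neighborhood $N$ of $\theta_0$ such that $(S_{n,a})_n$ is a level $a$ sequence matching on $N$ for every $a\in(0,1)$, and $(S_{n,\alpha})_n$ is locally consistent at every point of $N$.
\end{enumerate}
The implication from (a) to (b) does not require (A3).
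\end{theorem}

The proof uses two lemmas.

\begin{lemma}\label{lem:algebra}
Let $q$ be a homogeneous polynomial of degree $d$ on $\cH$, and let $\mathcal T$ be a family of $p$-dimensional subspaces. Suppose that for every $T\in\mathcal T$, $q$ vanishes on $T^\perp$ and has no zero in $T\setminus\{0\}$. Then $\mathcal T$ spans a finite-dimensional space.
\end{lemma}

\begin{proof}
Suppose not. For finite-dimensional $\cE$, the number $\max_{T\in\mathcal T}\dim((T+\cE)/\cE)$ then lies in $\{1,\dots,p\}$, and it does not increase when $\cE$ is enlarged. Fix $\cE$ at which it takes its least value $\delta$. We can choose $T_1,T_2,\dots\in\mathcal T$ successively so that $T_j$ has dimension $\delta$ modulo $\cE+T_1+\dots+T_{j-1}$. The projections $F_j$ of $T_j$ on $\cE^\perp$ then have dimension $\delta$ and are linearly independent.

Let $\mathcal P$ be the span of all homogeneous components of the polynomials $y\mapsto q(x+y)$ on $\cE^\perp$, for $x\in\cE$. Since $\cE$ is finite-dimensional, $D=\dim\mathcal P$ is finite. Choose a finite-dimensional $M\subset\cE^\perp$ that contains $F_1,\dots,F_{dD+1}$ and is such that restriction to $M$ is injective on $\mathcal P$. Extend bases of these $F_j$ to a basis $(b_i)$ of $M$, and use $\ip{b_i}y$ as coordinates on $M$.

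There are $D$ monomials of degree at most $d$ whose coefficients determine an element of $\mathcal P$. They involve at most $dD$ coordinates, so for some $j$ they involve no coordinate belonging to $F_j$. All $D$ coefficients are zero for a polynomial that vanishes on $M\cap F_j^\perp$. Hence no nonzero element of $\mathcal P$ vanishes on $L=\cE^\perp\cap F_j^\perp=\cE^\perp\cap T_j^\perp$.

Since $\delta\ge1$, there is a nonzero $v\in T_j$ orthogonal to $T_j\cap\cE$. Its projection $x$ on $\cE$ is also orthogonal to $T_j\cap\cE$, which is the kernel of the projection $T_j\to F_j$. So there is $y_0\in F_j$ with $x+y_0\perp T_j$. The polynomial $y\mapsto q(x+y)$ then vanishes on $y_0+L$. If it were nonzero, its component of highest degree would be a nonzero element of $\mathcal P$ vanishing on $L$. It is therefore identically zero, and $q(v)=0$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:test}
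Let $q\ge0$ be a nonzero homogeneous polynomial of degree $d>0$ on $\R^m$, and let $\alpha\in(0,1)$. There is a continuous $\pi:\R^m\to[0,1]$ with the following property. If $T$ is a subspace with $q=0$ on $T^\perp$ and $q>0$ on $T\setminus\{0\}$, then
\begin{equation}\label{eq:sections}
\int_T\pi(w+z)\phi(z)\,dz=\alpha\qquad\text{for all }w\in T^\perp,
\end{equation}
and $\pi(w+z)\to0$ as $|z|\to\infty$ in $T$, for every $w\in\R^m$.
\end{lemma}

\begin{proof}
The degree $d$ is even. For $R\ge1$ put
\[
\rho=(R^2+|w|^2)^{1/2},\qquad\psi=\frac1{q+\rho^{d-1/2}},\qquad\pi=\alpha\big\{1-\phi^{-1}q(\partial)(\psi\phi)\big\}.
\]
The Fourier transform of the Schwartz function $(\pi-\alpha)\phi$ has $q$ as a factor, so it vanishes on $T^\perp$. Its restriction to $T^\perp$ is the Fourier transform of the integral of $(\pi-\alpha)\phi$ along $T$. This proves \eqref{eq:sections}.

In what follows, constants do not depend on $R$. For a multi-index $\beta\ne0$,
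\[
|\partial^\beta(1/\psi)|\le C\rho^{d-|\beta|}\le C\rho^{-|\beta|/2}/\psi,
\]
and hence $|\partial^\beta\psi|\le C\psi\rho^{-|\beta|/2}$. By Leibniz's rule, $\phi^{-1}q(\partial)(\psi\phi)=\sum_{|\beta|\le d}a_\beta\,\partial^\beta\psi$. Here $a_\beta$ is a polynomial of degree at most $d-|\beta|$, and $a_0-q$ has degree at most $d-2$. The sum is thus $q\psi+O(\psi\rho^{d-3/2})$, and
\[
\pi=\alpha\,\frac{\rho^{d-1/2}}{q+\rho^{d-1/2}}\,\{1+O(1/\rho)\}.
\]
For large $R$ this lies in $[0,1]$. It tends to zero along $w+T$ because $q(w+z)\ge c|z|^d$ for some $c>0$ and all large $z\in T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vector}]
Clearly (c) implies (a).

Assume (a) and apply Lemma~\ref{lem:limit}. By part (i), for every unit vector $v\in T_{\theta_0}$ some $q_j(v)$ is nonzero. By compactness, indices $j\le J$ suffice for some $J$. The homogeneous polynomial $q=\sum_{j\le J}q_j^{\,2J!/j}$ is nonnegative, and it is positive on the unit sphere of $T_{\theta_0}$. By (A1), it is positive on the unit sphere of $T_\theta$ for all $\theta$ near $\theta_0$. By part (ii), it vanishes on $T_\theta^\perp$ for all $\theta$ near $\theta_0$. Lemma~\ref{lem:algebra} now gives (b).

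Assume (b), and shrink $N$ to a compact neighborhood, keeping $\cE$. Identify $\cE$ with $\R^m$ through an orthonormal basis. We regard the restrictions of $W_n$, $W_{n,\theta}$ and $W$ to $\cE$ as vectors in $\R^m$. Take $\pi$ from Lemma~\ref{lem:test}. Define $\pi_a$ for $a\in[0,1]$ by linear interpolation between $\pi_0=0$, $\pi_\alpha=\pi$ and $\pi_1=1$. Then $\pi_a$ is nondecreasing and uniformly Lipschitz in $a$, and it satisfies \eqref{eq:sections} with $a$ in place of $\alpha$. For $\theta\in N$, (A2), Lemma~\ref{lem:shift} and \eqref{eq:tail} give
\begin{equation}\label{eq:randomized}
\int\pi_a(W_n)\,d\nu_Y=\int\pi_a(W_{n,\theta}-t^\top h_\theta)\,\phi(\Delta_n-t)\,dt+o_P(1)=a+o_P(1).
\end{equation}
The last step is \eqref{eq:sections}, since the $T_\theta$-coordinates of $W_{n,\theta}-t^\top h_\theta$ are $\Delta_n-t$.

It remains to replace the functions $\pi_a(W_n)$ by sets. Fix $n$ so large that (A3) applies; for smaller $n$ take $S_{n,a}=\cU^n$. Partition $\cU^n$ into finitely many Borel cells, give the cells independent $U(0,1)$ labels, and let $V(u)$ be the label of the cell containing $u$. Put
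\[
\tilde S_a=\{u:V(u)<\pi_a(W_n)\},\qquad D_a(\nu)=\int\{1_{\tilde S_a}-\pi_a(W_n)\}\,d\nu .
\]
For a finite signed measure $\nu$, the cells $C$ make independent centered contributions to $D_a(\nu)$. Its second moment over the labels is therefore at most $\sum_C|\nu|(C)^2$. If $\nu$ has no atoms, this bound tends to zero along any refining sequence of partitions that separates points.

Let $(F_l)$ be dense in $C_0(\R^m)$. By (A1), the laws of $Y$ for $\theta\in N$ form a compact set in total variation, so they have finite nets of any mesh. We can therefore choose a partition and fix its labels so that
\[
\sup_{\theta\in N}E_\theta|D_a(\nu_Y)|\le\frac1n,\qquad|D_a(P^n)|\le\frac1n,\qquad\big|D_\alpha\big(F_l(W_n)P^n\big)\big|\le\frac1n
\]
for $a=0,1/n,\dots,1$ and $l\le n$. By monotonicity, the first two bounds hold for all $a$ with $O(1/n)$ on the right. The central limit theorem then gives $\delta_n=\sup_a|P^n(\tilde S_a)-a|\to0$.

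Set $S_{n,a}=\tilde S_{\min(a+\delta_n,1)}$. Then $a\le P^n(S_{n,a})\le a+2\delta_n$, so the random set is valid and has the stated levels. Matching follows from $\fid_Y(\Theta_Y(S_{n,a}))=\nu_Y(S_{n,a})$, the first bound and \eqref{eq:randomized}. Finally, $P^n(S_{n,\alpha}\setminus\tilde S_\alpha)\le3\delta_n$. The third bound thus shows that every limit $\xi$ in Lemma~\ref{lem:limit} has conditional mean $\pi(W)$ given the restriction of $W$ to $\cE$. By part (i) of that lemma, $c_{n,\theta}(t)\to E\pi(W-t^\top h_\theta)$. This tends to zero as $|t|\to\infty$, which proves (c).
\end{proof}

\begin{example}
Consider the gamma model with shape $\kappa$ and scale $\lambda$, and the association $Y_i=\lambda Q_\kappa(U_i)$, where $Q_\kappa$ is the quantile function. The tangent space contains $Q_\kappa-\kappa$. Since $Q_\kappa(u)\sim\{\Gamma(\kappa+1)u\}^{1/\kappa}$ as $u\downarrow0$, these functions are linearly independent for distinct $\kappa$. Condition (b) fails at every point. For any distribution satisfying (A2), no sequence matches near a point and is informative there.
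\end{example}

\section{An exact fiducial confidence curve without ancillarity}\label{s:cone}

We now show that condition (b) can hold with moving tangent spaces, and that the agreement can even be exact. For $b>0$ let
\[
\mathcal K=\{(x,\tau)\in\R^3\times\R:|\tau|=b|x|\},\qquad\Theta=\mathcal K\times\R\subset\R^5,
\]
and let $Y_i=\theta+U_i$ with $U_i$ standard normal in $\R^5$. The cone has two nappes, $\tau\ge0$ and $\tau\le0$. We use the GFD given by the Jacobian formula for the $\ell_2$ norm \citep[Theorem 1]{Hannig2016}. Its density with respect to surface measure on $\Theta$ is proportional to $\phi(\sqrt n(\bar y-\theta))$.

The fiducial construction conditions on $\mathcal M_{y,0}=\{y-(\theta,\dots,\theta):\theta\in\Theta\}$. These sets are translates of one cone, and two of them can meet without being equal. They are thus not the level sets of any function of $u$, and the conditioning is not ancillary.

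\begin{theorem}\label{thm:cone}
In this model, let $0<b<1$ and $n\ge1$. There is a valid nested random set such that, for all $y$, $\theta$ and $\alpha\in(0,1)$,
\[
\bel_y(A_{\alpha,y})=\fid_y(A_{\alpha,y})=P_\theta(\theta\in A_{\alpha,Y})=\alpha,
\]
and $\bel_y(A)\le\fid_y(A)\le\pl_y(A)$ for all Borel sets $A$. Each $A_{\alpha,y}$ is bounded. As $n\to\infty$, its part on the nappe of the true parameter lies within $O_P(n^{-1/2})$ of that parameter.

If $b\ge1$, no level $\alpha$ sequence matches near a point with $x\ne0$ and is informative at that point.
\end{theorem}

\begin{proof}
Write $w=(x,\tau)$, $q_0(w)=|x|^2-b^2\tau^2$, and $L=q_0(\partial)=\nabla_x^2-b^2\partial_\tau^2$.

Suppose first that $b\ge1$. In local coordinates near a point with $x\ne0$, (A1) holds, and (A2) is the ordinary Bernstein--von Mises theorem. The scores are linear functions of $u$, and they span $\cE=\R^5$. With $\hat x=x/|x|$, the normal line on the upper nappe is spanned by $(-b\hat x,1,0)$. A homogeneous polynomial that vanishes at these vectors for an open set of $\hat x$ vanishes for all $\hat x$, by analyticity on the sphere. It therefore vanishes at every $(w,0)$ with $q_0(w)=0$. The tangent space contains the vectors $(v,b\,v^\top\hat x,0)$, at which $q_0=|v|^2-b^4(v^\top\hat x)^2$. This is zero for some $v\ne0$, so condition (b) of Theorem~\ref{thm:vector} fails. The lower nappe is symmetric.

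From now on let $b<1$.

{\em Step 1: the surface measure.} Let $\mu$ be surface measure on $\mathcal K$. Up to a constant, its slice at height $\tau$ is the area measure of the sphere of radius $|\tau|/b$ in $\R^3$. Its Fourier transform in $x$, at frequency $\omega$, is thus a constant multiple of $\tau\sin(\tau|\omega|/b)/|\omega|$. This is annihilated by $(|\omega|^2+b^2\partial_\tau^2)^2$. Hence $L^2\mu=0$ as a tempered distribution, a form of Huygens' principle.

Put $(w,\zeta)=\sqrt n\,\bar u$. Under the sampling distribution, this vector is standard normal. Under the fiducial distribution it equals $\sqrt n(\bar y-\theta^\star)$. Then $\zeta$ is again standard normal and independent of $w$, while $w$ has density proportional to $\phi$ with respect to a translate of $\mu$.

Call $f$ {\em balanced} if $(1-f)\phi=L^2g$ for a Schwartz function $g$. The operator $L^2$ annihilates Lebesgue measure and all translates of $\mu$. So for balanced $f$, the variable $f(w)$ has mean one under the sampling distribution and under every fiducial distribution.

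{\em Step 2: a solution of $L^2g=\phi$ away from the axis.} For $0\le s<1/2$, let $\phi_s$ be the centered normal density with variance $1-2s$ in each coordinate of $x$ and $1+2sb^2$ in $\tau$. Then $\partial_s\phi_s=-L\phi_s$. For $x\ne0$, $\phi_s$ and all its derivatives tend to zero as $s\uparrow1/2$. Define $\psi$ on $\{x\ne0\}$ by $\psi\phi=\int_0^{1/2}s\phi_s\,ds$. Integration by parts gives
\[
L^2(\psi\phi)=\int_0^{1/2}s\,\partial_s^2\phi_s\,ds=\phi .
\]
The substitution $\lambda=s/(1-2s)$, with $\Lambda=1+2(1+b^2)\lambda$, gives
\[
\psi(w)=\int_0^\infty\frac{\lambda}{(1+2\lambda)\sqrt\Lambda}\exp\big\{-\lambda(|x|^2-b^2\tau^2/\Lambda)\big\}\,d\lambda .
\]

Fix $b^2<\ell_0<\ell_1<1$. For large $R$ put $\rho=(R^2+\tau^2)^{1/2}$ and $\ell=|x|^2/\rho^2$. On $\{\ell\ge\ell_0\}$ we have $|x|\ge1$ and $|\tau|\le|x|/\sqrt{\ell_0}$, and $|x|^2-b^2\tau^2/\Lambda$ lies between $(1-b^2/\ell_0)|x|^2$ and $|x|^2$. Differentiating under the integral, we find on this set
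\begin{equation}\label{eq:psi}
\psi\asymp|x|^{-4},\qquad|\partial^\beta\psi|\le C_\beta|x|^{-4-|\beta|}.
\end{equation}
Here and in Step 3, constants do not depend on $R$.

{\em Step 3: a nonnegative balanced function.} Let $k:\R\to[0,1]$ be smooth, equal to one on $(-\infty,\ell_0]$, positive on $(-\infty,\ell_1)$, and zero on $[\ell_1,\infty)$. Choose $k(\ell)=\exp\{-1/(\ell_1-\ell)\}$ just to the left of $\ell_1$. Then $(-1)^jk^{(j)}\ge0$ for $0\le j\le4$ on some interval $[\ell_1-\delta,\ell_1]$. Define
\[
f=1-\phi^{-1}L^2\big\{(1-k(\ell))\psi\phi\big\}.
\]
By \eqref{eq:psi}, $f$ is balanced. It equals one on $\{\ell\le\ell_0\}$ and, by Step 2, zero on $\{\ell\ge\ell_1\}$. In between,
\begin{equation}\label{eq:f}
f=\phi^{-1}L^2\{k(\ell)\psi\phi\}=k(\ell)+\sum_{j=1}^4c_j(w)\,(-1)^jk^{(j)}(\ell),
\end{equation}
with coefficients $c_j$ that we now estimate.

In this region $|x|\asymp\rho$ and $|\partial^\beta\ell|\le C\rho^{-|\beta|}$. With $q=q_0^2$, Leibniz's rule reads
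\[
\phi^{-1}L^2(F\phi)=\sum_{|\beta|\le4}\frac{\partial^\beta F}{\beta!}\big\{(-1)^{|\beta|}\partial^\beta q(w)+O(\rho^{2-|\beta|})\big\}.
\]
Take $F=k(\ell)\psi$. The coefficient of $k^{(j)}(\ell)$ in $\partial^\beta F$ is zero if $|\beta|<j$, is $\psi\,(\nabla\ell)^\beta$ if $|\beta|=j$, and is always $O(\rho^{-4-|\beta|})$. Therefore $c_j=\psi\,d_j+O(\rho^{-2j-2})$, where $d_j$ is the coefficient of $\lambda^j$ in $q_0(w+\lambda\nabla\ell)^2$. Since $\nabla\ell=2\rho^{-2}(x,-\ell\tau)$,
\[
q_0(w+\lambda\nabla\ell)=(|x|^2-b^2\tau^2)+\frac{4\lambda}{\rho^2}(|x|^2+b^2\ell\tau^2)+\frac{4\lambda^2}{\rho^4}(|x|^2-b^2\ell^2\tau^2).
\]
Each bracket lies between $(\ell_0-b^2)\rho^2$ and $2\rho^2$. Thus $d_j\asymp\rho^{4-2j}$, and $0<c_j\le C\rho^{-2j}$ for large $R$.

It follows that $|f-k(\ell)|\le CR^{-2}$. If $\ell\ge\ell_1-\delta$, all terms of \eqref{eq:f} are nonnegative. Otherwise $k(\ell)$ is bounded away from zero. For large $R$ we conclude that $0\le f\le1+CR^{-2}$ everywhere.

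{\em Step 4: the random set.} Choose $b^2<\ell_0<\ell_1<\dots<1$ and put $\alpha_j=1-2^{-j}$. For $j\ge1$, let $f_j$ be the function of Step 3 for the pair $(\ell_{j-1},\ell_j)$. Take the radii $R_j$ increasing and so large that $0\le\alpha_jf_j\le\alpha_{j+1}$. Since $f_{j+1}=1$ on the support of $f_j$, we have $\alpha_jf_j\le\alpha_{j+1}f_{j+1}$. Define $\pi_\alpha$ by linear interpolation between $\pi_0=0$ and $\pi_{\alpha_j}=\alpha_jf_j$, and put
\[
S_\alpha=\{u:2\Phi(|\zeta|)-1<\pi_\alpha(w)\}.
\]
These sets increase with $\alpha$. By Step 1, $S_\alpha$ has probability $\alpha$ under the sampling distribution and under every fiducial distribution. So the random set is valid, and the coverage and fiducial probability of $A_{\alpha,y}$ both equal $\alpha$.

In particular, the sets $A_{\alpha,y}$ are nonempty and strictly increasing. Hence $\bel_y(A)=\sup\{\alpha:A_{\alpha,y}\subset A\}$, with $\sup\emptyset=0$. This gives $\bel_y(A_{\alpha,y})=\alpha$ and $\bel_y\le\fid_y$. Taking complements gives $\fid_y\le\pl_y$.

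Finally, $S_\alpha\subset\{|x|\le C_\alpha+|\tau|,\ |\zeta|\le C_\alpha\}$ for a constant $C_\alpha$. Write $\bar y=(\bar y_x,\bar y_\tau,\bar y_5)$. Every $(x',\tau',\eta')\in A_{\alpha,y}$ then satisfies
\[
|\bar y_x-x'|\le|\bar y_\tau-\tau'|+C_\alpha n^{-1/2},\qquad|\bar y_5-\eta'|\le C_\alpha n^{-1/2}.
\]
Since $|\tau'|=b|x'|$ and $b<1$, the set is bounded. If the true value $(x_0,\tau_0,\eta_0)$ is on the same nappe, then $|\tau'-\tau_0|\le b|x'-x_0|$. Hence $(1-b)|x'-x_0|=O_P(n^{-1/2})$ uniformly over these points.
\end{proof}

The function $\operatorname{cc}_y(\theta)=\inf\{\alpha:\theta\in A_{\alpha,y}\}$, with $\inf\emptyset=1$, is thus uniformly distributed both under repeated sampling and under $\fid_y$. The example has one limitation: the part of $A_{\alpha,y}$ on the other nappe is bounded but does not shrink, so this IM does not learn the sign of $\tau$.

\section{Discussion}\label{s:disc}

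Without conditioning, the relations \eqref{eq:CH} of Cui and Hannig hold for every valid nested random set. With non-ancillary conditioning, our results show that the identity can fail for every informative one, by an amount that does not vanish as the sample grows. By Proposition~\ref{prop:sandwich}, the inequality $\bel_y\le\fid_y$ then fails too, provided the IM has asymptotically exact coverage and its random set of parameters is never empty. What decides the matter is the position of the scores in the space of functions of the auxiliary variable. For one parameter the standardized score must stay fixed. For several, the tangent spaces may move within the algebraic constraint of Theorem~\ref{thm:vector}.

The lower bounds concern one random set used with the association \eqref{eq:assoc}. They do not apply to random sets that depend on the parameter, or to associations built afresh from a statistic of the whole sample, such as the one in Theorem 4.1 of \citet{CH2022}. They show that when condition (b) fails, some such change is necessary if an informative IM is to agree with a fiducial distribution satisfying (A2).

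The sets constructed in Theorem~\ref{thm:vector} are irregular, and those of Theorem~\ref{thm:cone} are special to that model. We do not know whether moving tangent spaces are compatible with informative matching assertions that are convex when $p>1$.

\end{document}
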